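# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A SPECTRAL PRP CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu proved that his spectral PRP method with the Wolfe line search satisfies $\liminf\|g_k\|=0$, provided that the level set is bounded, the gradient is Lipschitz continuous near it, and $0<g_k^Tg_{k-1}\le 2\|g_k\|^2$ for large $k$. We give a short, self-contained proof of this theorem. It rests on one triangle inequality for $d_k+g_k$ and needs no Zoutendijk condition, no expansion of $\|d_k\|^2$ and no divergent series. A small addition shows that continuity of the gradient can replace Lipschitz continuity when the other hypotheses are kept.

AMS Mathematics Subject Classification: 90C30, 65K05.

Key words and phrases: Unconstrained optimization, Spectral conjugate gradient method, PRP method, Wolfe line search, Global convergence.

## 1. Introduction

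This note simplifies the convergence analysis of the spectral PRP method of Liu [1]. The method addresses the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

in which $f$ has a continuous gradient $g$. Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. With step lengths $\alpha_k>0$, the iterates and directions are

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

$$d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge2), \tag{3}$$

where

$$\beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}. \tag{4}$$

Taking $\theta_k=1$ instead gives the classical PRP method, which Powell [2] showed can fail on nonconvex functions. Birgin and Martínez [3] introduced spectral factors into conjugate gradient directions, and Wan, Yang and Wang [4] studied a spectral PRP method. The direction (3)–(4) appears in projected form in Cheng [5]. Its Fletcher–Reeves counterpart is due to Zhang, Zhou and Li [6].

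The proof in [1] follows the usual pattern for methods of Fletcher–Reeves type [6, 7, 8]. Supposing that the gradients stay away from zero, it expands $\|d_k\|^2$ and completes a square to obtain $\|d_k\|^2/\|g_k\|^4=O(k)$. Divergence of the harmonic series then contradicts the condition

$$\sum_{k\ge1}\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty, \tag{5}$$

which is imported from Zoutendijk [9]. Pythagoras' theorem, applied to the projected form, shortens the algebra. It still gives only the $O(k)$ bound, so the comparison with (5) remains. This is the simplest earlier route known to us.

We estimate $d_k+g_k$ instead of $d_k$. After scaling, its norm increases in one step by at most the change in the gradient. If the gradients stay away from zero, the step lengths are summable, and this makes the directions bounded. Bounded directions and vanishing step lengths violate the curvature condition at once.

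Some of these ideas have precedents. Zhang, Zhou and Li [10] and Cheng [5] also argue through bounded directions, using modified line searches that force $\alpha_k\|d_k\|\to0$. The Wolfe conditions do not supply this limit directly. Lucambio Pérez and Prudente [11, Theorem 4.3] use the finite total decrease of the objective to obtain a convergent product, as we do. They apply it to squared norms and conclude through an $O(k)$ bound and the Zoutendijk condition. The step that we have not seen elsewhere is the use of inequality (9) below to bound the directions outright.

Section 2 states the algorithm and proves (9). Section 3 proves Liu's theorem and then, as a separate supplement, removes its Lipschitz hypothesis.

## 2. The algorithm and sufficient descent property

**Algorithm 2.1** (Liu [1], without stopping tolerances).

Step 1: Choose $x_1\in R^n$ and $0<\delta<\sigma<1$, and put $k=1$.

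Step 2: If $g_k=0$, stop. Otherwise form $d_k$ from (3)–(4).

Step 3: Find $\alpha_k>0$ satisfying the Wolfe conditions

$$f(x_k+\alpha_kd_k)-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{6}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{7}$$

Step 4: Form $x_{k+1}$ from (2), increase $k$ by one, and return to Step 2.

A finite run ends at a stationary point. We therefore assume throughout that the run is infinite, so that $g_k\ne0$ for all $k$. The first assertion below is the known descent identity [1, 5].

**Theorem 2.1.** *For every $k\ge1$, the directions (3)–(4) satisfy*

$$g_k^Td_k=-\|g_k\|^2, \tag{8}$$

$$\|d_{k+1}+g_{k+1}\|\le|\beta_{k+1}|\,\big(\|d_k+g_k\|+\|y_k\|\big). \tag{9}$$

*Proof.* Let $P=I-g_{k+1}g_{k+1}^T/\|g_{k+1}\|^2$ be the orthogonal projection onto $g_{k+1}^{\perp}$. By (3), (4) and $Pg_{k+1}=0$,

$$d_{k+1}+g_{k+1}=\beta_{k+1}Pd_k=\beta_{k+1}P(d_k+g_k+y_k).$$

This vector is orthogonal to $g_{k+1}$, which together with $d_1=-g_1$ gives (8). Taking norms gives (9). □

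## 3. Global convergence

The hypotheses are those of [1].

**Assumption 3.1.**

(i) The set $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded, and hence compact.

(ii) For some $L>0$, we have $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z$ in a neighborhood of $\Omega$.

**Assumption 3.2.** For all sufficiently large $k$, $\;0<g_k^Tg_{k-1}\le2\|g_k\|^2$.

Since $g_{k+1}^Ty_k=\|g_{k+1}\|^2-g_{k+1}^Tg_k$, Assumption 3.2 implies

$$|\beta_{k+1}|\le\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\quad\text{for large }k. \tag{10}$$

**Theorem 3.1** ([1, Theorem 3.2]). *Under Assumptions 3.1 and 3.2, Algorithm 2.1 satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Otherwise there is $r>0$ with $\|g_k\|\ge r$ for all $k$. By (6) and (8), $\delta\alpha_k\|g_k\|^2\le f(x_k)-f(x_{k+1})$. Thus the iterates lie in $\Omega$, where $f$ is bounded below, and

$$r^2\sum_k\alpha_k\le\sum_k\alpha_k\|g_k\|^2<\infty. \tag{11}$$

Put

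$$v_k=\frac1r+\frac{\|d_k+g_k\|}{\|g_k\|^2}\ \ge\ \frac{\|d_k\|}{\|g_k\|^2}. \tag{12}$$

For large $k$, (9), (10) and $\|y_k\|\le L\alpha_k\|d_k\|$ give

$$v_{k+1}\le v_k+\frac{\|y_k\|}{\|g_k\|^2}\le(1+L\alpha_k)v_k\le e^{L\alpha_k}v_k. \tag{13}$$

So $\{v_k\}$ is bounded, by (11). But then (7), (8), (12) and (11) yield

$$1-\sigma\le\frac{y_k^Td_k}{\|g_k\|^2}\le v_k\|y_k\|\le Lv_k^2\,\alpha_k\|g_k\|^2\longrightarrow0, \tag{14}$$

which contradicts $\sigma<1$. □

**Remark 3.1.** The proof uses the PRP formula and Assumption 3.2 only through (10). It therefore covers any parameters $\beta_k$ satisfying (10), with $\theta_k$ formed from them as in (4). This is the range of parameters that Gilbert and Nocedal [8] considered for unscaled directions. Assumption 3.1(i) is used only to bound $f$ from below.

Liu's theorem is now proved in full. Because the argument avoids (5), it also extends to gradients that are merely continuous. Li, Ni and Zhang [12] treat such gradients for a different method, whose parameter is truncated to enforce an angle condition. Here no truncation is needed, since a short step already makes the PRP parameter small. This is the feature behind Property (∗) of [8].

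**Theorem 3.2.** *Let $f$ be continuously differentiable. Under Assumptions 3.1(i) and 3.2, Algorithm 2.1 satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose again that $\|g_k\|\ge r>0$ for all $k$. Statements (11) and (12) did not use Assumption 3.1(ii), so they remain valid. Since $g$ is uniformly continuous on $\Omega$, there is $\eta>0$ such that $\alpha_k\|d_k\|\le\eta$ implies $\|y_k\|\le r/2$. Set $L=2\eta^{-1}\max_\Omega\|g\|$, and take $k$ large enough for (10).

If $\alpha_k\|d_k\|>\eta$, then $\|y_k\|\le L\eta\le L\alpha_k\|d_k\|$, so (13) holds as before.

If $\alpha_k\|d_k\|\le\eta$, then $\|y_k\|\le r/2\le\|g_{k+1}\|/2$. By (4), $|\beta_{k+1}|\le\|g_{k+1}\|^2/(2\|g_k\|^2)$. Since also $\|y_k\|/\|g_k\|^2\le1/r$, inequality (9) gives

$$v_{k+1}\le\frac1r+\frac{v_k}{2}\le\max\Big\{\frac2r,\,v_k\Big\}.$$

In both cases $\max\{2/r,v_{k+1}\}\le e^{L\alpha_k}\max\{2/r,v_k\}$, so $\{v_k\}$ is bounded by (11). Hence $\|x_{k+1}-x_k\|\le v_k\alpha_k\|g_k\|^2\to0$, and uniform continuity gives $y_k\to0$. This contradicts $1-\sigma\le v_k\|y_k\|$, the part of (14) that does not use the Lipschitz condition. □
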